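\documentclass[final,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage{microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{Feasible support points can be polynomially worse than unconstrained ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
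\begin{abstract}
Support points summarize a distribution on $\R^d$ by the $m$ equally weighted points that are closest to it in energy distance.
They may leave the convex hull of the data, so feasibility has to be imposed, and we ask how much accuracy is then lost.
We show that the ratio of the constrained to the unconstrained minimum is bounded, uniformly in the distribution, the convex constraint and $m$, if and only if $d\le2$.
We also find the growth exponent of the worst ratio in every dimension.
The growth is polylogarithmic for $d=3$, it is $m^{1/5+o(1)}$ for $d=4$, and it is $m^{(d-2)/(3d-3)+o(1)}$ for $d\ge5$.
For every $d\ge2$, the last expression is also the worst-case cost of selecting the representatives from the data.
For $d\ge4$, a single compactly supported distribution attains the exponent for convex constraints along a subsequence.
\end{abstract}
\end{frontmatter}

\section{Introduction and setup}
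Support points \citep{MakJoseph2018} are equally weighted representatives of a distribution that minimize the energy distance, a squared maximum mean discrepancy (MMD) \citep{SzekelyRizzo2013,SejdinovicEtAl2013}.
The representatives can be placed freely or made to obey the constraints of the problem.
They can also be selected from the observations, as in SPlit, Data Twinning, greedy MMD quantization and kernel thinning \citep{JosephVakayil2022,VakayilJoseph2022,TeymurEtAl2021,DwivediMackey2024}.
For principal points \citep{Flury1990} this choice matters little.
Projection onto a convex set containing the data does not increase the distance to any observation, and projection onto the data at most doubles it.

The energy distance behaves differently.
\citet{Li2026} gave planar examples, with two representatives, in which every optimal configuration leaves the convex support.
That paper also proved that the cost of the sample-hull constraint converges to its population value.
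It does not say whether this cost is small in comparison with the error that the representatives make anyway.
The closest result on that question is due to \citet{ColasantoEtAl2026}.
For a $\beta$-Ahlfors regular target with compact connected support, they show that the least energy distance of $m$ points has order $m^{-1-1/\beta}$, whether or not the points lie in the support.
The two minima are then comparable, with a constant that depends on the target.

We determine the worst-case cost of feasibility in every dimension, up to a factor $m^{o(1)}$.
A convex constraint costs at most a universal factor in the plane.
It costs an unbounded factor in dimension three and a power of $m$ from dimension four on.

Let $P$ be a probability measure on $\R^d$ with finite first moment, let $Y,Y'\sim P$ be independent, and write $|\cdot|$ for the Euclidean norm.
For a nonempty closed set $S\subseteq\R^d$, put
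\[
E_m(P;S)=\inf_{x_1,\ldots,x_m\in S}\Bigl\{\frac2m\sum_{i}\E|x_i-Y|-\frac1{m^2}\sum_{i,j}|x_i-x_j|-\E|Y-Y'|\Bigr\},
\qquad E_m(P)=E_m(P;\R^d).
\]
Repeated points are allowed.
Let $\Lambda_d(m)$ be the least constant such that
\[
E_m(P;K)\le\Lambda_d(m)\,E_m(P)
\]
for all $P$ and all closed convex $K\supseteq\supp P$.
Define $\Lambda_d^*(m)\ge\Lambda_d(m)$ in the same way without convexity.
The worst constraints are the closed convex hull of $\supp P$ and $\supp P$ itself, respectively.
The gap studied by \citet{Li2026} is $\Gamma_m(P,K)=E_m(P;K)-E_m(P)$.
Quantiles are optimal on the line \citep[Proposition~2.1]{Li2026}, so $\Lambda_1=\Lambda_1^*=1$.

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$.
Constants depend only on $d$ unless stated otherwise.

\begin{theorem}[The cost of feasibility]
\label{thm:main}
Let $d,m\ge2$, $\varepsilon>0$ and $\theta_d=\dfrac{d-2}{3(d-1)}$.
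\begin{enumerate}
\item[(a)] For convex constraints,
\[
\begin{aligned}
1&\le\Lambda_2(m)\lesssim1,\\
(\log m)^{1/3}&\lesssim\Lambda_3(m)\lesssim\log m,\\
m^{1/5}&\lesssim\Lambda_4(m)\lesssim m^{1/5}(\log m)^{4/5},\\
m^{\theta_d}&\lesssim\Lambda_d(m)\le C_{d,\varepsilon}\,m^{\theta_d+\varepsilon}\qquad(d\ge5).
\end{aligned}
\]
\item[(b)] For selection from the support, $m^{\theta_d}\lesssim\Lambda_d^*(m)\le C_{d,\varepsilon}\,m^{\theta_d+\varepsilon}$ for every $d\ge2$.
Moreover, $\Lambda_2^*(m)\gtrsim(\log m)^{1/3}$.
\end{enumerate}
\end{theorem}

The lower bounds (Section~\ref{sec:lower}) use targets with a little mass on many small protrusions of the boundary.
Free points account for this mass by moving slightly outward together.
Feasible points must either move much farther or leave a bias in one smooth moment.
For the upper bounds (Sections~\ref{sec:support} and~\ref{sec:convex}), duality turns the question into a one-sided extension problem in a Sobolev space, which we solve by stopping-time arguments.

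Several of the tools are borrowed.
Bump test functions and stratified sampling are used for this energy by \citet{ColasantoEtAl2026}.
Gluing local approximants goes back to \citet{Whitney1934}; see \citet{FeffermanIsraelLuli2014} for Sobolev spaces.
Flatness coefficients and stopping times are used in the spirit of \citet{Jones1990} and \citet{DavidSemmes1993}.

\section{Multiscale estimates and duality}
For a compactly supported signed measure $\nu$ of total mass zero, let $\norm\nu_*^2=-\iint|x-y|\,d\nu(x)\,d\nu(y)$.
For compactly supported $P$, the quantity $m^2E_m(P;S)$ is thus the infimum of $\norm{\tau-mP}_*^2$ over sums $\tau$ of $m$ unit point masses in $S$.
Let $\HH$ be the completion of $C_c^\infty(\R^d)$ for $\norm U^2=c_d\int|\xi|^{d+1}|\widehat U(\xi)|^2\,d\xi$.
For a suitable $c_d$, the Fourier formula for the energy distance \citep{SzekelyRizzo2013} says that
\[
\norm\nu_*=\sup_{\norm U\le1}\ip U\nu,\qquad\text{where }\ip U\nu=\int U\,d\nu.
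\]
In particular, $|U(x)-U(y)|\le(2|x-y|)^{1/2}\norm U$.
We regard $\HH$ as a space of continuous functions in which the constants have seminorm zero.

Fix an integer $L\ge2$, on which constants may depend; we take $L=2$ except in Proposition~\ref{prop:support}.
For $j\in\Z$, let $\ell_j=L^{-j}$, and let $\D_j$ be the family of closed balls of radius $\ell_j$ with centers in $d^{-1/2}\ell_j\Z^d$.
A ball $Q\in\D_j$ has level $j$, center $c_Q$, radius $\ell_Q$ and concentric dilates $\lambda Q$.
Its \emph{successors} are the balls $Q'\in\D_{j+1}$ that meet it.
They satisfy $\lambda Q'\subseteq\lambda Q$ for $\lambda\ge3$.
Choose for each ball a parent, of the preceding level, that contains its center, and write $Q^{(t)}$ for the $t$th ancestor of $Q$.

Put $k=2d$ and
\[
[h]_j(x)=\max_{|\alpha|\le k}\ell_j^{|\alpha|-1}|\partial^\alpha h(x)|.
\]
Fix $\phi\in C_c^\infty$ with $\widehat\phi(\xi)=1+O(|\xi|^k)$.
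For $U\in\HH$ and $Q\in\D_j$, define $U_j=U*\ell_j^{-d}\phi(\cdot/\ell_j)$ and
\[
e_Q=\sup_{20Q}\Bigl(\ell_j^{-1}|U-U_j|+[U_j-U_{j-1}]_j+\ell_j^{k-1}|\nabla^kU_j|\Bigr).
\]
We record the Littlewood--Paley estimates that we need.

\begin{lemma}[Synthesis and analysis]
\label{lem:lp}
\begin{enumerate}
\item[(a)] If smooth functions $h_j$, $j\ge j_0$, satisfy $[h_j]_j\le\sum_{Q\in\D_j}a_Q\one_{2Q}$ and $\sum_Qa_Q^2\ell_Q<\infty$, then $\sum_jh_j$ converges uniformly and $\norm{\sum_jh_j}^2\lesssim\sum_Qa_Q^2\ell_Q$.
\item[(b)] For $U\in\HH$, we have $\sum_Qe_Q^2\ell_Q\lesssim\norm U^2$.
\item[(c)] Let $w_Q,\kappa_t\ge0$, and suppose $\sum_{Q:Q^{(t)}=Q_0}w_Q\le n_t$ for all $Q_0$ and $t\ge0$. Then
\[
\sum_Qw_Q\ell_Q\Bigl(\sum_{t\ge0}\kappa_te_{Q^{(t)}}\Bigr)^2\lesssim\norm U^2\Bigl(\sum_{t\ge0}\kappa_t\sqrt{L^{-t}n_t}\Bigr)^2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), $\sup|h_j|=O(\ell_j^{1/2})$.
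Since $\sum_j\ell_j^{d+1}(1+|\ell_j\xi|)^{-2k}\lesssim|\xi|^{-d-1}$, the Cauchy--Schwarz inequality gives
\[
\Bigl\|\sum_jh_j\Bigr\|^2\lesssim\sum_j\ell_j^{-d-1}\int(1+|\ell_j\xi|)^{2k}|\widehat h_j|^2\,d\xi
\lesssim\sum_j\ell_j^{1-d}\int[h_j]_j^2\,dx\lesssim\sum_Qa_Q^2\ell_Q.
\]
For (b), let $g_j$ be $U-U_j$, or $\ell_j^{|\alpha|}\partial^\alpha(U_j-U_{j-1})$, or a component of $\ell_j^k\nabla^kU_j$.
Then $|\widehat g_j|\lesssim\min(1,|\ell_j\xi|^k)|\widehat U|$.
The rescaled Sobolev embedding of order $d/2+1/4$ gives
\[
\sum_{Q\in\D_j}\ell_j^{-1}\sup_{20Q}|g_j|^2\lesssim\ell_j^{-d-1}\int\min\bigl(|\ell_j\xi|^{2k},|\ell_j\xi|^{d+1/2}\bigr)|\widehat U|^2\,d\xi,
\]
and we sum over $j$.
Part (c) follows from (b) and Minkowski's inequality in $t$.
\end{proof}

For $1\le|\alpha|\le k$, H\"older continuity gives $\ell_j^{|\alpha|-1}|\partial^\alpha U_j|\lesssim\ell_j^{-1/2}\norm U$, which tends to zero as $j\to-\infty$.
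Telescoping therefore yields
\begin{equation}
\ell_j^{|\alpha|-1}|\partial^\alpha U_j|\le\sum_{t\ge0}L^{-t(|\alpha|-1)}e_{Q^{(t)}}\quad\text{on }20Q,\qquad Q\in\D_j.
\label{eq:derivative}
\end{equation}

The next lemma is used for both the lower and the upper bounds.

\begin{lemma}[Distances and rounding]
\label{lem:round}
Let all measures be positive and compactly supported.
\begin{enumerate}
\item[(a)] If $\sigma,\sigma'$ have equal mass and $\sigma\ge\frac12\sum_i\delta_{x_i}$, then $\sum_i\dist(x_i,\supp\sigma')\lesssim\norm{\sigma-\sigma'}_*^2$.
\item[(b)] If $\sigma_1,\ldots,\sigma_m$ are probability measures on $S$ and $x_1,\ldots,x_m\in\R^d$, then
\[
m^2E_m(P;S)\le\Bigl\|\sum_i\sigma_i-mP\Bigr\|_*^2+2\sum_i\int|y-x_i|\,d\sigma_i(y).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), assign each $x_i$ at distance $d_i>0$ from $\supp\sigma'$ to a ball $Q\ni x_i$ with $d_i/8<\ell_Q\le d_i/4$.
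Let $n_Q$ count the indices assigned to $Q$.
Put $h=\sum_Qn_Q\ell_Q\zeta_Q$, where $\zeta_Q\ge0$ is a rescaled bump equal to one on $Q$ and supported in $2Q$.
Then $h$ vanishes on $\supp\sigma'$.
With $B=\sum_Qn_Q^2\ell_Q$, we have $\ip h{\sigma-\sigma'}\ge B/2$, while $\norm h^2\lesssim B$ by Lemma~\ref{lem:lp}(a).
Hence $\sum_id_i\le8B\lesssim\norm{\sigma-\sigma'}_*^2$.

For (b), draw $Z_i\sim\sigma_i$ independently, and let $Z_i'$ be independent copies.
Expanding the square gives
$\E\norm{\sum_i\delta_{Z_i}-mP}_*^2=\norm{\sum_i\sigma_i-mP}_*^2+\sum_i\E|Z_i-Z_i'|$.
Finally, $\E|Z_i-Z_i'|\le2\E|Z_i-x_i|$.
\end{proof}

We also use the following consequence of \citet[Lemma~2.3]{Li2026}, in which $W_1$ is the Wasserstein distance:
\begin{equation}
|E_m(P;S)-E_m(P';S)|\le4W_1(P,P').
\label{eq:stability}
\end{equation}

We now state the extension problem.
Its \emph{data} are a nonempty compact set $S$, a set $X$ of at most $m$ points, a function $U\in\HH$ and a $1$-Lipschitz function $f$ on $\R^d$, such that $F=U-f$ satisfies $\min_SF=0$.
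Given $A\ge1$, call a real number $v$ \emph{admissible at $x$} if
\[
v\ge0\ \text{ when }x\in S,\qquad\text{and}\qquad v\le F(x)+A\dist(x,S)\ \text{ when }x\in X.
\]
The admissible numbers form an interval, which contains zero if $x\notin X$ or $F(x)\ge0$.

\begin{proposition}[Extension criterion]
\label{prop:dual}
Suppose that for all data there is $V\in\HH$ with $\norm V^2\le A\norm U^2$ and $V(x)$ admissible at every $x$.
Then $\Lambda_d^*(m)\lesssim A$.
If this holds for all data with $S$ convex, then $\Lambda_d(m)\lesssim A$.
\end{proposition}
\begin{proof}
By \eqref{eq:stability}, we may replace $P$ by a law on a finite subset of its support.
We may then take $S$ to be this subset or its convex hull.
Let $\rho=mP$, let $\tau=\sum_{i=1}^m\delta_{x_i}$ be arbitrary, and put $E=\norm{\tau-\rho}_*^2$.
Lemma~\ref{lem:round}(b) and Kantorovich duality give
\[
m^2E_m(P;S)\le\inf_\sigma\sup_{U,f}\bigl\{2\ip U{\sigma-\rho}-\norm U^2+2\ip f{\tau-\sigma}\bigr\}.
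\]
Here $U\in\HH$, $f$ is $1$-Lipschitz, and $\sigma$ ranges over the weakly compact convex set of positive measures of mass $m$ on $S$.
The expression is continuous and affine in $\sigma$, and continuous and concave in $(U,f)$.
The minimax theorem \citep{Sion1958} lets us exchange the infimum and supremum.
Add a constant to $U$ so that $\min_S(U-f)=0$.
The infimum over $\sigma$ then equals $2\ip f\tau-2\ip U\rho-\norm U^2$.

Take $V$ for these data with $X=\{x_1,\ldots,x_m\}$.
Admissibility and Lemma~\ref{lem:round}(a) give
\[
\ip f\tau-\ip U\rho\le\ip{U-V}{\tau-\rho}+A\sum_i\dist(x_i,S)\le2\sqrt{AE}\,\norm U+CAE.
\]
Maximizing over $\norm U$ shows that $m^2E_m(P;S)\lesssim AE$.
\end{proof}

\section{Counterexamples and lower bounds}
\label{sec:lower}
All our examples come from one construction.
Write points of $\R^d$ as $(z,t)\in\R^{d-1}\times\R$, and let $\Psi(z,t)=(z,t+z_1^2)$.
Sobolev spaces are locally invariant under diffeomorphisms.
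Thus, for $U\in\HH$, each of $U\circ\Psi^{\pm1}$ agrees on $[-3,3]^d$ with an element of $\HH$ of seminorm $\lesssim\norm U$.

Fix $n\in\{2,2d\}$.
A \emph{group} with step $r$ consists of the nodes $z+(ir,0,\ldots,0)$, $0\le i\le n$, all in $[-1,1]^{d-1}$.
The $i$th node $v$ is even or odd according to $i$, and has step $r_v=r$ and weight $c_v=2^{-n}\binom ni$.
The even weights and the odd weights each sum to $1/2$.
Consider finitely many groups, with largest step $r_{\max}$ and sum of steps $T$, and a $2$-Lipschitz function $f:\R\to[0,\infty)$, such that:
\begin{enumerate}
\item[(G1)] $f(v_1)=0$ at odd nodes, $r_v/2\le f(v_1)\le r_v$ at even nodes, and the balls of radius $r_v/8$ about the even nodes are disjoint;
\item[(G2)] every ball $B\subseteq\R^{d-1}$, of any radius $\ell$, satisfies $\sum_{v\in B}\min(1,r_v/\ell)^n\lesssim1+(\ell/r_{\max})^{1/2}$.
\end{enumerate}
For $0<\eta<1$, lift each node to $\hat v=\Psi(v,\eta f(v_1))$ and define $P$ by
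\begin{equation}
mP=\tau_0+\sum_{v\text{ even}}(1-\eta c_v)\delta_{\hat v}+\sum_{v\text{ odd}}\eta c_v\delta_{\hat v}.
\label{eq:target}
\end{equation}
Here $\tau_0$ is any sum of unit masses, at points with $f(z_1)=0$, that brings the total mass to $m$.

\begin{proposition}[Lower-bound criterion]
\label{prop:lower}
Let $S\supseteq\supp P$ be closed.
Suppose $U\in\HH$ satisfies $U(z,t)\ge\eta f(z_1)$ on $S$, with equality on $\supp P$.
If $\eta$ is less than a sufficiently small constant, then
\[
\frac{E_m(P;S)}{E_m(P)}\gtrsim\min\Bigl\{\frac1\eta,\frac{\eta^2T}{\norm U^2}\Bigr\}.
\]
\end{proposition}
\begin{proof}
Let $w=\sum_v\pm c_v\delta_{(v,0)}$, with the plus sign at even nodes.
We first show that $\norm w_*^2\lesssim T$.
Take any $W\in\HH$, with coefficients $e_Q$, and write $\ip Ww=\sum_j\ip{W_j-W_{j-1}}w$.
Each group acts as an $n$th difference.
Bound this difference by function values if $\ell_j<r_v$, and by $n$th derivatives otherwise.
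This gives
\[
|\ip Ww|\lesssim\sum_Q\ell_Qe_QB_Q,\qquad B_Q=\sum_{v:(v,0)\in Q}\min(1,r_v/\ell_Q)^n.
\]
By Lemma~\ref{lem:lp}(b) and (G2),
\[
\norm w_*^2\lesssim\sum_Q\ell_QB_Q^2\lesssim\sum_v\sum_j\ell_j\bigl(1+(\ell_j/r_v)^{1/2}\bigr)\min(1,r_v/\ell_j)^2\lesssim T.
\]

Next put $\sigma=\tau_0+\sum_{v\text{ even}}\{(1-\eta c_v)\delta_{\hat v}+\eta c_v\delta_{\Psi(v,0)}\}$.
Then $\sigma-mP$ is the image of $\eta w$ under $\Psi$, so $\norm{\sigma-mP}_*^2\lesssim\eta^2T$.
Each summand in braces is a probability measure whose mean distance from $\hat v$ is at most $\eta^2c_vr_v$.
Lemma~\ref{lem:round}(b) gives
\begin{equation}
m^2E_m(P)\lesssim\eta^2T.
\label{eq:free}
\end{equation}
This minimum is positive, because it is attained and $mP$ has atoms of noninteger mass.

Now let $\tau$ be a sum of $m$ unit masses in $S$, and put $E=\norm{\tau-mP}_*^2$.
For even $v$, let $d_v=\dist(\hat v,\supp\tau)$.
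Lemma~\ref{lem:round}(a), applied to $\sigma$ and $\tau$, gives $\sum_vd_v\lesssim E+\eta^2T$.
By (G1), the nodes with $d_v<r_v/8$ have distinct nearest points in $\supp\tau$, and the other even nodes satisfy $f(v_1)\le8d_v$.
As $f\ge0$, it follows that
\[
\ip U\tau\ge\eta\sum_{v\text{ even}}\bigl(f(v_1)-8d_v\bigr),\qquad\text{whereas}\qquad
\ip U{mP}\le\eta\sum_{v\text{ even}}f(v_1)-\frac{\eta^2T}4.
\]
Hence $\norm U\sqrt E\ge\eta(\eta T/4-CE-C\eta^2T)$.
For small $\eta$, this forces $E\gtrsim\min\{\eta T,\eta^4T^2/\norm U^2\}$.
Divide by \eqref{eq:free}.
\end{proof}

Unless stated otherwise, we take
\begin{equation}
S=\{(z,t):z\in[-1,1]^{d-1},\ z_1^2+\eta f(z_1)\le t\le2\},\qquad\eta=cT^{-1/3},
\label{eq:set}
\end{equation}
with $c$ small, and we fix $U\in C_c^\infty$ equal to $t-z_1^2$ on $[-3,3]^d$.
The ratio is then $\gtrsim T^{1/3}$.
The set $S$ is convex if $\eta f''\ge-2$ in the sense of distributions.
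Since $\Lambda_d\ge1$, we may assume that $m$ is large.
Each example uses at most $m$ even nodes.

\begin{example}[A corrugated boundary]
\label{ex:wave}
Let $n=2d$ and $r\asymp m^{-1/(d-1)}$.
Take all groups of step $r$ whose first node lies in $(n+2)r\Z^{d-1}$, and let $f(s)=r\cos^2(\pi s/(2r))$.
Then (G1) holds, and the sum in (G2) is $\lesssim(1+\ell/r)^{d-1}\min(1,r/\ell)^{2d}\lesssim1$.
Since $T\asymp r^{2-d}$, we obtain $\Lambda_d^*(m)\gtrsim m^{\theta_d}$.
Moreover, $\eta|f''|\lesssim c\,r^{(d-5)/3}$.
Thus $S$ is convex for $d\ge5$, and $\Lambda_d(m)\gtrsim m^{\theta_d}$.

For $d=2$, we have $T\asymp1$ and need a better test function.
Let $J=\lfloor\log_2(1/r)\rfloor$, let $\zeta\in C_c^\infty(\R)$ equal one on $[-1,1]$, and put
\[
W(z,t)=\frac1J\sum_{j=1}^Jt\,\zeta(z)\,\zeta(2^jt).
\]
The support of the $j$th term meets $O(2^j)$ balls of level $j$, so $\norm W^2\lesssim1/J$ by Lemma~\ref{lem:lp}(a).
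Also $W=t$ on $[-1,1]\times[0,r]$.
Take $S=\supp P$, $U=W\circ\Psi^{-1}$ on $[-3,3]^2$, and $\eta=cJ^{-1/3}$.
This gives $\Lambda_2^*(m)\gtrsim(\log m)^{1/3}$.
\end{example}

In dimensions three and four, the corrugation destroys convexity.
We replace it by creases.

\begin{example}[Parallel creases in dimension four]
\label{ex:four}
Let $n=2$, let $M\asymp m^{1/5}$ be an integer, and put $r=M^{-2}$.
Take the groups of step $r$ whose middle nodes lie in $(M^{-1}\Z\times r\Z^2)\cap[0,1/2]^3$.
Let $f$ have period $1/M$, with $f(s)=s(1-Ms)$ on $[0,1/M]$.
Then (G1) holds, and the sum in (G2) is $\lesssim1+M\min(\ell,1)\le1+(\ell/r)^{1/2}$.
The number of groups has order $M^5$, and $T\asymp M^3$.
Since $f''\ge-2M$ and $\eta\asymp c/M$, the set $S$ is convex.
Hence $\Lambda_4(m)\gtrsim m^{1/5}$.
\end{example}

\begin{example}[One crease in dimension three]
Let $n=2$, $f(s)=|s|$ and $J=\lfloor\log_2m\rfloor-1$.
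For $1\le j\le J$ and odd $q\in(0,2^j)$, take the group of step $2^{-j}$ with middle node $(0,q2^{-j})$.
Then (G1) holds and $S$ is convex.
Nodes with step at least $\ell$ are $\ell$-separated.
For $r<\ell$, a ball of radius $\ell$ contains $O(\ell/r)$ nodes of step $r$.
The sum in (G2) is therefore bounded.
Since $T=J/2$, we obtain $\Lambda_3(m)\gtrsim(\log m)^{1/3}$.
\end{example}

\section{Gluing and the cost of a support constraint}
\label{sec:support}
Fix data $S,X,U,f$ as in Proposition~\ref{prop:dual}, with $F=U-f$, and put $J=\lceil\log_2m\rceil$.
The value $F(x)$ is admissible everywhere, but $F$ is too rough to serve as $V$.
We will switch between zero and smoothed versions of $F$ as the scale decreases.
The next lemma allows the switching rule to depend on all earlier scales.

Fix a starting level $j_0$.
A \emph{chain} is a sequence of balls $Q_{j_0},Q_{j_0+1},\ldots$, with $Q_j\in\D_j$, that have a common point.
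A \emph{strategy} assigns a smooth function $g$ to each finite chain, with $g=0$ for chains of length one.
If extending a chain by $Q\in\D_j$ changes $g$ by $h$, the \emph{cost} of that step is $\sup_Q[h]_j$.

\begin{lemma}[Gluing]
\label{lem:glue}
Suppose that every step ending in $Q$ costs at most $a_Q$, where $\sum_Qa_Q^2\ell_Q<\infty$.
Suppose also that along each infinite chain, with common point $x$, the limit of $g(x)$ is admissible at $x$.
Then there is an everywhere admissible $V\in\HH$ with $\norm V^2\lesssim\sum_Qa_Q^2\ell_Q$.
\end{lemma}
\begin{proof}
At each level, take a smooth partition of unity $\psi_Q\ge0$ with $\supp\psi_Q\subseteq Q$ and $|\partial^\alpha\psi_Q|\lesssim\ell_Q^{-|\alpha|}$ for $|\alpha|\le k$.
For a chain $\bm Q$ ending at level $j$, let $\psi_{\bm Q}=\prod_i\psi_{Q_i}$, and put $V_j=\sum_{\bm Q}\psi_{\bm Q}g_{\bm Q}$.
In Leibniz's rule, the undifferentiated factors sum to one.
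Hence
\[
\sum_{\bm Q}|\partial^\alpha\psi_{\bm Q}|\lesssim\Bigl(\sum_{i\le j}\ell_i^{-1}\Bigr)^{|\alpha|}\lesssim\ell_j^{-|\alpha|}.
\]
If $\bm Q^-$ denotes the chain without its last ball, then $V_j-V_{j-1}=\sum_{\bm Q}\psi_{\bm Q}(g_{\bm Q}-g_{\bm Q^-})$.
Thus $[V_j-V_{j-1}]_j\lesssim\sum_{Q\in\D_j}a_Q\one_Q$, and Lemma~\ref{lem:lp}(a) bounds $V=\lim V_j$.
For fixed $x$, choose the balls $Q_j$ independently with probabilities $\psi_Q(x)$.
The increments of $g(x)$ are $O(\ell_j^{1/2})$, uniformly over chains, so $V(x)$ is the expectation of $\lim g(x)$.
It is therefore admissible.
\end{proof}

\begin{proposition}[Upper bound for arbitrary constraints]
\label{prop:support}
For $d\ge2$ and $\varepsilon>0$, we have $\Lambda_d^*(m)\le C_{d,\varepsilon}m^{\theta_d+\varepsilon}$.
\end{proposition}
\begin{proof}
Put $q=d-1+\varepsilon$ and $r=m^{(1-1/q)/3}\ge1$.
In this proof, implied constants may depend on $\varepsilon$ and on the base $L=L(d,\varepsilon)$ chosen below.
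For $Q\in\D_j$, define
\[
N_j=\max_{1\le|\alpha|\le k}\ell_j^{|\alpha|-1}|\partial^\alpha U_j|,\qquad N_Q=\sup_{20Q}N_j,\qquad b_Q=e_Q+\sup_{20Q}N_{j-J}.
\]
Note that $N_j\le N_{j-1}+e_Q$ on $20Q$.
By \eqref{eq:derivative}, $b_Q\le e_Q+\sum_{t\ge J}e_{Q^{(t)}}$.
Only $O(m)$ balls of each level meet $X$, and $L^J\ge m$.
Lemma~\ref{lem:lp}(b,c) therefore gives
\begin{equation}
\sum_{Q\cap X\ne\emptyset}b_Q^2\ell_Q\lesssim\norm U^2.
\label{eq:b}
\end{equation}
Call $Q$ \emph{live} if it meets $X$ and $\min_{3Q}|F|\le2\ell_Q$.
For a live ball $Q\in\D_j$,
\begin{equation}
\ell_Q^{-1}|F|+[U_j-f(c_Q)]_j\lesssim1+N_Q+e_Q\quad\text{on }3Q.
\label{eq:live}
\end{equation}
Call $Q$ \emph{large} if $b_Q\ge r$, and \emph{degenerate} if $N_Q\le C_1(1+e_Q)$.

\emph{Counting successors.}
We claim that $L$ and then $C_1$ can be chosen so that a nondegenerate ball has at most $L^q$ live successors.
Rescale so that $Q$ is the unit ball.
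We use the theorem of \citet{Wongkew1993}: the $s$-neighborhood of the zeros in $3Q$ of a nonzero polynomial of degree less than $k$ has volume at most $C_ds$ for $s\le1$.
It shows that this zero set meets $3Q'$ for at most $C_d'L^{d-1}$ successors $Q'$.
Choose $L\ge6$ with $C_d'L^{d-1}\le L^q$.
There is then $\kappa>0$ such that, for every such polynomial $\pi$, the set $\{|\pi|\le\kappa\sup_{3Q}|\pi|\}$ meets at most $L^q$ of the balls $3Q'$.
Otherwise, a limit of normalized counterexamples would vanish somewhere in more than $L^q$ of these closed balls.

Let $\pi$ be the Taylor polynomial of degree $k-1$ of $U_j-f(c_Q)$ at $c_Q$.
Then $|F-\pi|\lesssim1+e_Q$ on $3Q$, and $N_Q\lesssim\sup_{3Q}|\pi|+e_Q$.
For each live successor $Q'$, the ball $3Q'$ contains a point where $|\pi|\lesssim1+e_Q$.
If $C_1$ is large and $Q$ is nondegenerate, then $|\pi|\le\kappa\sup_{3Q}|\pi|$ at this point.
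This proves the claim.

\emph{The strategy.}
Choose $j_0$ so negative that, at this level, $b_Q,N_Q<1$ and all balls meeting $X$ are live.
A chain starts \emph{idle}.
On reaching a live ball $Q\in\D_j$, it becomes \emph{active} if $Q$ is large.
It becomes idle if $Q$ is degenerate and not large, and otherwise keeps its state.
Set $g=0$ in the idle state and $g=U_j-f(c_Q)$ in the active state.

The chain \emph{stops} at its first ball $Q$ that is not live.
If it was idle, set $g=0$ from then on.
If it was active, set $g=U_j-f^*$ at this and every later level $j$.
Here $f^*=\max_Qf$ if $Q$ meets $X$, and $f^*=\min_Qf$ otherwise.

If a chain is idle at $Q_j$ and has not stopped, then
\begin{equation}
e_{Q_j}<r,\qquad N_{Q_j}\lesssim Jr.
\label{eq:idle}
\end{equation}
Indeed, let $Q_i,\ldots,Q_j$ be the maximal run of idle states ending at $Q_j$.
None of these balls is large, and $Q_i$ is initial or degenerate, so $N_{Q_i}\lesssim r$.
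If $j-i<J$, then $N_{Q_j}\le N_{Q_i}+Jr$.
Otherwise, $N_{Q_j}\le b_{Q_j}+Jr$.

\emph{Admissibility.}
Let $x$ be the common point of an infinite chain.
If the chain never stops, then $F(x)=0$ and $g(x)\to0$.
Suppose it stops at $Q$.
If $Q$ misses $X$, the limit is either zero or at least $F(x)$, and is admissible.
Otherwise, $F>2\ell_Q$ throughout $3Q$ or $F<-2\ell_Q$ throughout $3Q$.
For an active chain, the limit lies between $F(x)-2\ell_Q$ and $F(x)$, so it is admissible in both cases.
For an idle chain, only the second case needs checking.
There $\dist(x,S)\ge2\ell_Q$, and \eqref{eq:live} and \eqref{eq:idle} at the preceding ball give $F(x)\ge-CJr\ell_Q$.
Thus all limits are admissible if $A\ge CJr$.

\emph{Cost.}
Let $\mathcal A$ be the family of balls at which some chain is active and has not stopped.
Consider a step ending in $Q$.
An activation costs $\lesssim Jr+e_Q\lesssim Jb_Q$, by \eqref{eq:live} and \eqref{eq:idle}.
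A step out of an active state costs $\lesssim1+e_Q$; for a return to the idle state, this uses \eqref{eq:live} and degeneracy.
Every other step costs at most $e_Q$.
Lemma~\ref{lem:glue} and \eqref{eq:b} give
\[
\norm V^2\lesssim J^2\norm U^2+\sum_{Q\in\mathcal A}\ell_Q.
\]
Each ball in $\mathcal A$ is reached from a large live ball $Q_0$ through $t\ge0$ further balls, all live and nondegenerate.
For given $Q_0$ and $t$, the number of possible endpoints is $\lesssim\min(L^{qt},m)$.
By \eqref{eq:b},
\[
\sum_{Q\in\mathcal A}\ell_Q\lesssim\sum_{Q_0\text{ large, live}}\ell_{Q_0}\sum_{t\ge0}L^{-t}\min(L^{qt},m)\lesssim\frac{m^{1-1/q}}{r^2}\norm U^2=r\norm U^2.
\]
Proposition~\ref{prop:dual} applies with $A\lesssim Jr+J^2\lesssim m^{\theta_d+\varepsilon}$.
\end{proof}

\section{Convex constraints in low dimensions}
\label{sec:convex}
It remains to prove the upper bounds for $d\in\{2,3,4\}$ when $S=K$ is convex.
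We now approximate $F$ by affine functions taken from supporting hyperplanes of $K$.
Changing these functions is cheap where the boundary is nearly flat.
We return to $L=2$, and introduce a parameter $R\ge R_0$, where $R_0$ is a large constant.
Implied constants do not depend on $R$.

For $Q\in\D_j$, put $p_Q=\nabla U_j(c_Q)$ and $u_Q=e_Q+\ell_Q\sup_{20Q}|\nabla^2U_j|$.
We write $p,u,\ell$ for the quantities attached to $Q$, and $p',u',\ell'$ for those of a successor $Q'$.
Then $|p-p'|\lesssim u+u'$ and $u'\lesssim u+e_{Q'}$.
Taylor's theorem gives
\begin{equation}
|F(x)-F(y)-p\cdot(x-y)|\le|x-y|+C_2u\ell\qquad(x,y\in20Q).
\label{eq:affine}
\end{equation}
Put $C_0=6+2C_2$.
In this section, $Q$ is \emph{live} if it meets $X$ and some $y_Q\in\partial K\cap3Q$ has $F(y_Q)\le C_0(1+u)\ell$.
Since $F(y_Q)\ge0$, a live ball satisfies
\begin{equation}
|F(x)-p\cdot(x-y_Q)|\lesssim(1+u)\ell\qquad(x\in20Q).
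\label{eq:contact}
\end{equation}

To measure flatness, fix a finite $1/100$-net $\Omega$ of the unit sphere.
For $\omega\in\Omega$, write $x=z+t\omega$ with $z\perp\omega$, and put
\[
h_\omega(z)=\min\{t'+|z-z'|:z'\perp\omega,\ z'+t'\omega\in K\}.
\]
This function is convex and $1$-Lipschitz, and $K$ lies in its epigraph.
For each $\omega$ such that the graph of $h_\omega$ meets $4Q$, take the diameter of the set of subgradients of $h_\omega$ over the projection of $10Q$.
Let $\beta_Q\lesssim1$ be the sum of these diameters.
Then
\begin{equation}
\sum_{Q:Q^{(t)}=Q_0}\beta_Q\lesssim2^{(d-2)t}\qquad\text{for all }Q_0\text{ and }t\ge0.
\label{eq:packing}
\end{equation}
To see this, let $h$ be convex and let $B\subseteq\R^{d-1}$ be a ball of radius $s$.
Its subgradients on $B$ are bounded by $C/s$ times the mean of $|h|$ over $4B$ \citep[Section~6.3]{EvansGariepy1992}.
Subtract an affine function and apply Poincar\'e's inequality twice.
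This bounds the diameter of the set of subgradients by $Cs^{2-d}\Delta h(4B)$, where $\Delta h$ is a positive measure.
If $h$ is $1$-Lipschitz, integration by parts gives $\Delta h(B)\lesssim s^{d-2}$.
For the balls of one level with $4Q$ meeting the graph, the projections of $40Q$ have bounded overlap.
Summation proves \eqref{eq:packing}.

For a live ball, define
\[
\gamma_Q=u_Q+\one_{\{|p_Q|>R\}}\min(1,|p_Q|\beta_Q).
\]
Call the ball \emph{flat} if $|p_Q|>R$ and $\gamma_Q<c_0$, where $c_0<1$ is a small constant fixed later.
The constants in the next lemma do not depend on $c_0$.

\begin{lemma}[Supporting hyperplanes]
\label{lem:flat}
If $R_0$ is large enough, each flat ball $Q$ has a direction $\omega\in\Omega$ and an affine function $s_Q\ge0$ on $K$, with unit gradient $n$, such that:
\begin{enumerate}
\item[(a)] the graph $G$ of $h_\omega$ over the projection of the closed ball $B(y_Q,7\ell)$ lies in $\partial K\cap20Q$, $s_Q\le7\beta_Q\ell$ on $G$, and $s_Q$ vanishes at a point of $G\cap4Q$;
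\item[(b)] $|n-\omega|\le1/10$, $\bigl|p-|p|n\bigr|\lesssim1$, and $\bigl||p|s_Q(x)-p\cdot(x-y_Q)\bigr|\lesssim\ell$ on $3Q$;
\item[(c)] $|s_Q-s_{Q'}|\lesssim\beta_Q\ell$ on $3Q$ for every flat successor $Q'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Normalize so that $y_Q=0$ and $\ell=1$.
Choose $\omega$ within $1/100$ of $p/|p|$, and write $h=h_\omega$ and $\beta=\beta_Q<1/|p|$.
By \eqref{eq:contact}, $p\cdot x\ge-C$ on $K\cap20Q$.
Thus $\omega\cdot x\ge-1/50$ for $x\in K$ with $|x|\le1$.
By convexity, $\omega\cdot x\ge-\max(1,|x|)/50$ on all of $K$.
It follows that $h(z)\ge-(1+|z|)/49$, while $h(0)\le0$.
The graph therefore meets $4Q$ at $h(0)\omega$, and any two subgradients over $|z|\le7$ differ by at most $\beta$.

Let $\xi$ be a subgradient at zero.
Then
\[
h(0)+\xi\cdot z\le h(z)\le h(0)+\xi\cdot z+\beta|z|\qquad(|z|\le7).
\]
Taking $z$ to be a unit vector opposite to $\xi$ gives $|\xi|\le2/49+\beta\le1/20$.
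All subgradients over $|z|\le7$ thus have norm less than one.
A minimizer $z'\ne z$ in the definition of $h(z)$ would force norm one, so $G\subseteq\partial K$.
Define $s_Q(z+t\omega)=(t-h(0)-\xi\cdot z)/\sqrt{1+|\xi|^2}$.
This gives (a) and the first assertion in (b).

The disc $\{s_Q=0,\ |z|\le7\}$ lies within $7/|p|$ of $G$, so $p\cdot x\ge-C$ on it.
At its center, $p\cdot x\le0$.
Hence $|p\cdot x|\lesssim1$ on the disc, and the component of $p$ orthogonal to $n$ is $O(1)$.
Since $p\cdot n>0$, this proves (b).

For (c), part (b) and $|p-p'|\lesssim1$ show that the gradient of $s_{Q'}$ is within $1/10$ of $\omega$.
The hyperplane $\{s_{Q'}=0\}$ is therefore a graph over $\omega^\perp$ with slope less than one.
It lies below $K$, hence below the graph of $h$, and it touches $K$ in $4Q'\subseteq B(0,7)$.
Both hyperplanes are thus tangent to $h$ over $|z|\le7$, which gives (c).
\end{proof}

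\begin{proposition}[Upper bounds for convex constraints]
\label{prop:convex}
We have $\Lambda_2(m)\lesssim1$, $\Lambda_3(m)\lesssim J$ and $\Lambda_4(m)\lesssim m^{1/5}J^{4/5}$.
\end{proposition}
\begin{proof}
Choose $j_0$ so negative that, at this level, $|p_Q|\le R$ and all balls meeting $X$ are live.
Chains whose first ball is not live receive $g=0$ throughout.
While a chain remains live, give it the function
\[
g_Q(x)=\begin{cases}(|p|-R)s_Q(x),&Q\text{ flat},\\ \chi\,p\cdot(x-y_Q),&\text{otherwise},\end{cases}
\qquad\chi=(1-R/|p|)_+,
\]
where $Q$ is its last ball, and $\chi=0$ if $p=0$.
By \eqref{eq:contact} and Lemma~\ref{lem:flat}(b),
\begin{equation}
|g_Q-\chi F|\lesssim(1+u)\ell\quad\text{on }3Q.
\label{eq:gF}
\end{equation}
All functions in this strategy are affine, so costs can be estimated from their values.
If a chain is always live, then its common point $x$ lies in $K$ and $g(x)\to0$, which is admissible.

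\emph{Steps between live balls.}
A step from $Q$ to $Q'$ costs $\lesssim\gamma_Q+\gamma_{Q'}$.
If $\min(|p|,|p'|)\le R$, this holds because both $(|p|-R)_+$ and $(|p'|-R)_+$ are at most $|p-p'|$.
If both balls are flat, it follows from Lemma~\ref{lem:flat}(c).
In the remaining case, $\gamma_Q+\gamma_{Q'}\ge c_0$ and $|\chi-\chi'|\le\min(1,|p-p'|/|p|)$.
Then \eqref{eq:contact} and \eqref{eq:gF} bound the cost by $C(1+u+u')$, which suffices.

\emph{Stopping.}
Let $Q'$ be the first ball that is not live, and let $Q$ precede it.
We choose an affine function that is admissible throughout $Q'$ with $A\lesssim R$, at cost $\lesssim\gamma_Q+u'$, and keep it at all later levels.

If $Q'$ misses $X$, we only need nonnegativity on $K\cap Q'$.
Keep $g_Q$ if $Q$ is flat or $|p|\le R$.
Otherwise $\gamma_Q\ge c_0$, and by \eqref{eq:gF} it suffices to add $C(1+u)\ell$.

Suppose now that $Q'$ meets $X$.
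Since it is not live,
\begin{equation}
F>C_0(1+u')\ell'\quad\text{on }\partial K\cap3Q'.
\label{eq:slack}
\end{equation}
The negative part of $F$ then satisfies
\begin{equation}
F_-(x)\lesssim(1+|p|+u+u')\dist(x,K)\qquad(x\in Q').
\label{eq:negative}
\end{equation}
For $\dist(x,K)>\ell'$, this follows from \eqref{eq:contact}.
For $0<\dist(x,K)\le\ell'$, apply \eqref{eq:affine} in $Q'$ to $x$ and its nearest point in $K$, and use \eqref{eq:slack} to absorb $C_2u'\ell'$.
There are three cases.

(i) If $Q$ is flat, keep $g_Q$, which is nonnegative on $K$.
Write $x\in Q'$ as $x^\circ+t\omega$ with $x^\circ\in G$.
By Lemma~\ref{lem:flat}(b), $p\cdot\omega-(|p|-R)\,n\cdot\omega$ lies in $[R/2,2R]$.
Hence \eqref{eq:affine} and Lemma~\ref{lem:flat}(a) give
\[
F(x)-g_Q(x)\ge F(x^\circ)+|t|-C\gamma_Q\ell-3R\,t_-.
\]
We have $F(x^\circ)\ge0$, and \eqref{eq:slack} applies at $x^\circ$ if $|t|\le\ell'$.
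Thus $F(x^\circ)+|t|\ge\ell/2$.
Also $t_-\le\sqrt2\dist(x,K)$, since $h_\omega$ is $1$-Lipschitz.
Fixing $c_0$ with $Cc_0\le1/2$ makes $g_Q$ admissible.

(ii) If $|p|\le R$ and $u+u'\le1$, keep $g_Q=0$.
It is admissible by \eqref{eq:negative}.

(iii) Otherwise $\gamma_Q+u'\ge c_0$, so a cost $\lesssim1+u+u'$ is allowed.
By \eqref{eq:affine}, there is an affine function $a$ with
\[
F-C_0(1+u')\ell'\le a\le F\quad\text{on }3Q'.
\]
Suppose first that $a\ge0$ on $K\cap Q'$.
If $u+u'\le R$, choose $\chi a$.
Its cost is controlled by \eqref{eq:gF}.
It is admissible by \eqref{eq:negative}, because $\chi a\le F+(1-\chi)F_-$ and $(1-\chi)|p|\le R$.
If $u+u'>R$, choose $a$, which is admissible at an additional cost $\lesssim R+u+u'\le2(u+u')$.

Suppose instead that $a$ is negative somewhere in $K\cap Q'$.
The convex set $\{a\le0\}\cap3Q'$ meets $K$ and, by \eqref{eq:slack}, misses $\partial K$.
It therefore lies in $K$.
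Thus $F\ge0$ throughout $3Q'$, and the zero function is admissible.
Moreover, $a\ge-C_0(1+u')\ell'$ on $3Q'$ and $a$ is negative at a point of $Q'$.
Hence $|a|+|F|\lesssim(1+u')\ell$ on $3Q'$, and \eqref{eq:gF} bounds the cost of choosing zero.

\emph{Summing the costs.}
Lemma~\ref{lem:glue} now gives a function $V$ that is admissible with $A\lesssim R$ and satisfies
\[
\norm V^2\lesssim\norm U^2+\Sigma_1+\Sigma_2,\qquad
\Sigma_1=\sum_{Q\text{ live}}u_Q^2\ell_Q,\qquad
\Sigma_2=\sum_{Q\text{ live},\ |p_Q|>R}\min(1,|p_Q|\beta_Q)^2\ell_Q.
\]
By \eqref{eq:derivative}, $u_Q\lesssim\sum_t2^{-t}e_{Q^{(t)}}$ and $|p_Q|\lesssim\sum_te_{Q^{(t)}}$.
Live balls meet $X$ and lie near the boundary of a convex set.
A given ball thus has $\lesssim\min(m,2^{(d-1)t})$ live descendants $t$ levels below it.
Lemma~\ref{lem:lp}(c) gives $\Sigma_1\lesssim\norm U^2$ for $d\le3$, and $\Sigma_1\lesssim J^2\norm U^2$ for $d=4$.

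For $d\le3$, use $\min(1,|p|\beta)^2\le|p|^2\beta/R$ when $|p|>R$.
Apply Lemma~\ref{lem:lp}(c) with $w_Q=\beta_Q$ on live balls and $w_Q=0$ elsewhere.
By \eqref{eq:packing}, $n_t\lesssim\min(m,2^{(d-2)t})$.
Thus $\Sigma_2\lesssim\norm U^2$ for $d=2$, and $\Sigma_2\lesssim J^2R^{-1}\norm U^2$ for $d=3$.
Take $R=R_0$ and $R=R_0J$, respectively.

For $d=4$, use $\min(1,|p|\beta)^2\le|p|^2\beta^{1/2}R^{-3/2}$, and take $w_Q=\beta_Q^{1/2}$ on live balls.
The Cauchy--Schwarz inequality and \eqref{eq:packing} give $n_t\lesssim\min(m,2^t\sqrt m)$.
Thus $\Sigma_2\lesssim J^2\sqrt m\,R^{-3/2}\norm U^2$, and we take $R=R_0m^{1/5}J^{4/5}$.
In each case $\norm V^2\lesssim R\norm U^2$, so Proposition~\ref{prop:dual} applies with $A\lesssim R$.
\end{proof}

The examples of Section~\ref{sec:lower} and Propositions~\ref{prop:support} and~\ref{prop:convex} together prove Theorem~\ref{thm:main}.

\section{Empirical consequences and fixed targets}
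The lower bounds also hold for samples and for densities.
Let $P$ be one of the laws in Section~\ref{sec:lower}, and let $P_N$ be the empirical law of $N$ independent observations from $P$.
Almost surely, $\supp P_N=\supp P$ for large $N$ and $W_1(P_N,P)\to0$.
By \eqref{eq:stability}, the same lower bounds eventually hold for the sample hull, or for any rule that selects $m$ of the observations.
Smoothing $P$ inside the convex set \eqref{eq:set}, as in \citet[Example~2.4]{Li2026}, gives a density with full convex support and nearly the same ratio.

These targets depend on $m$.
The last result removes that dependence.

\begin{proposition}[A single extremal target]
Let $d\ge4$, with $\theta=1/5$ if $d=4$ and $\theta=\theta_d$ otherwise.
There is a compactly supported $P$ such that
\[
\limsup_{m\to\infty}\frac1{\log m}\log\frac{E_m(P;\conv(\supp P))}{E_m(P)}=\theta.
\]
\end{proposition}
\begin{proof}
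Choose disjoint open intervals $I_1,I_2,\ldots\subseteq(0,1)$.
Starting from $P^0=\delta_0$, we construct finitely supported laws $P^i$ with rational weights and an atom at the origin.
At stage $i$, fix $0<\mu_i<P^{i-1}(\{0\})$, and then a large $m_i$ for which $m_iP^{i-1}$ has integer weights.
Constants at this stage may depend on $I_i$ and $\mu_i$, but not on $m_i$.

Take the groups of Example~\ref{ex:wave} or~\ref{ex:four} with $\lfloor\mu_im_i\rfloor$ in place of $m$.
Translate the groups and $f$ so that $z_1=0$ moves to the midpoint of $I_i$, and keep the groups over the middle third of $I_i$.
Multiply $f$ by a smooth cutoff that equals one there and has compact support in $I_i$, and call the result $f_i$.
As $\sup f\to0$ when $m_i\to\infty$, this function is still $2$-Lipschitz for large $m_i$.
Conditions (G1) and (G2) persist, $T\asymp m_i^{3\theta}$, and the lower bound on $f''$ changes by $O(1)$.
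Choose a rational $\eta_i\asymp m_i^{-\theta}$ so small that the set $K_i$ defined by \eqref{eq:set} with $\eta_i,f_i$ is convex.
Define $P^i$ by \eqref{eq:target}, where $\tau_0$ is $m_iP^{i-1}$ with one unit of mass removed from the origin for each even node.

Let $\zeta_i\in C_c^\infty(I_i)$ be nonnegative and equal to one on the support of the cutoff.
Apply Proposition~\ref{prop:lower} with $U=\zeta_i(z_1)(t-z_1^2)$ on $[-3,3]^d$.
For large $m_i$, it gives
\[
E_{m_i}(P^i;K_i)\ge2m_i^{\theta-1/i}E_{m_i}(P^i)>0.
\]
Stage $i$ moves mass at most $\mu_i$ within a fixed bounded set.
If the $\mu_i$ decrease fast enough, then $P^i$ converges in $W_1$ to a law $P$ with infinite support.
By \eqref{eq:stability}, we can also arrange that each displayed inequality holds for $P$ without the factor two.
The intervals are disjoint, so every $K_i$ contains the atoms of all stages, and hence contains $\conv(\supp P)$.
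The upper limit is therefore at least $\theta$, and Theorem~\ref{thm:main} gives the reverse inequality.
\end{proof}

For planar data, a convex constraint can always be imposed at a bounded relative cost.
No such guarantee exists in higher dimensions, and none exists for selection from the data even in the plane.
These are worst-case statements, and they do not describe the loss on typical data.
We have not determined the exact logarithmic factors for $d=3,4$, or whether the factor $m^\varepsilon$ in Theorem~\ref{thm:main} can be removed for $d\ge3$.

\setlength{\bibsep}{0pt}
\begin{thebibliography}{99}
\bibitem[Colasanto et~al.(2026)]{ColasantoEtAl2026}
Colasanto, F., Focardi, M., Fornasier, M., Mattesini, F., 2026. Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497.
\bibitem[David and Semmes(1993)]{DavidSemmes1993}
David, G., Semmes, S., 1993. Analysis of and on Uniformly Rectifiable Sets. American Mathematical Society.
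\bibitem[Dwivedi and Mackey(2024)]{DwivediMackey2024}
Dwivedi, R., Mackey, L., 2024. Kernel thinning. J. Mach. Learn. Res. 25.
\bibitem[Evans and Gariepy(1992)]{EvansGariepy1992}
Evans, L.C., Gariepy, R.F., 1992. Measure Theory and Fine Properties of Functions. CRC Press.
\bibitem[Fefferman et~al.(2014)]{FeffermanIsraelLuli2014}
Fefferman, C., Israel, A., Luli, G.K., 2014. Sobolev extension by linear operators. J. Amer. Math. Soc. 27, 69--145.
\bibitem[Flury(1990)]{Flury1990}
Flury, B.A., 1990. Principal points. Biometrika 77, 33--41.
\bibitem[Jones(1990)]{Jones1990}
Jones, P.W., 1990. Rectifiable sets and the traveling salesman problem. Invent. Math. 102, 1--15.
\bibitem[Joseph and Vakayil(2022)]{JosephVakayil2022}
Joseph, V.R., Vakayil, A., 2022. SPlit: An optimal method for data splitting. Technometrics 64, 166--176.
\bibitem[Li(2026)]{Li2026}
Li, Z., 2026. Unconstrained support points can leave a convex support. arXiv:2611.00514.
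\bibitem[Mak and Joseph(2018)]{MakJoseph2018}
Mak, S., Joseph, V.R., 2018. Support points. Ann. Statist. 46, 2562--2592.
\bibitem[Sejdinovic et~al.(2013)]{SejdinovicEtAl2013}
Sejdinovic, D., Sriperumbudur, B., Gretton, A., Fukumizu, K., 2013. Equivalence of distance-based and RKHS-based statistics in hypothesis testing. Ann. Statist. 41, 2263--2291.
\bibitem[Sion(1958)]{Sion1958}
Sion, M., 1958. On general minimax theorems. Pacific J. Math. 8, 171--176.
\bibitem[Sz\'ekely and Rizzo(2013)]{SzekelyRizzo2013}
Sz\'ekely, G.J., Rizzo, M.L., 2013. Energy statistics: A class of statistics based on distances. J. Statist. Plann. Inference 143, 1249--1272.
\bibitem[Teymur et~al.(2021)]{TeymurEtAl2021}
Teymur, O., Gorham, J., Riabiz, M., Oates, C.J., 2021. Optimal quantisation of probability measures using maximum mean discrepancy. In: Proceedings of AISTATS 2021.
\bibitem[Vakayil and Joseph(2022)]{VakayilJoseph2022}
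Vakayil, A., Joseph, V.R., 2022. Data twinning. Stat. Anal. Data Min. 15, 598--610.
\bibitem[Whitney(1934)]{Whitney1934}
Whitney, H., 1934. Analytic extensions of differentiable functions defined in closed sets. Trans. Amer. Math. Soc. 36, 63--89.
\bibitem[Wongkew(1993)]{Wongkew1993}
Wongkew, R., 1993. Volumes of tubular neighbourhoods of real algebraic varieties. Pacific J. Math. 159, 177--184.
\end{thebibliography}
\end{document}
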